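# A sharp threshold for time-scale separation in a distributed game-based controller for DC microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when, and by how much, the aggregate estimator in the DC microgrid controller of Fu, Cucuzzella, Cenedese, Yu and Scherpen must be faster than the rest of the loop. We work under their parameter assumption and denote by $\kappa$ the ratio between the largest and the smallest weighted price sensitivity. First, for $\kappa\le 11+8\sqrt2$, we prove global convergence on every connected network for every estimator time constant $\varepsilon$. Then, for every larger $\kappa$, we construct rings of $n$ units that diverge for all $\varepsilon$ above a constant times $n^{-4}$. Their local parameters are uniformly bounded and their price slope is $1/n$. An explicit sufficient bound shows that $n^{-4}$ is the exact worst-case order for such microgrids. Finally, we show that no linear Laplacian-based averaging estimator gives a size-independent range $0<\varepsilon<\varepsilon^*$ above the threshold.

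## I. Introduction

Distributed control is attractive for direct current (DC) microgrids largely because units should be able to join a network without a global retuning. Fu et al. [1] model energy trading among $n$ distributed generation units (DGUs) as an aggregative game and connect a primal-dual controller to the grid. Each DGU learns the total generated current from a proportional-integral (PI) consensus estimator [2] with time constant $\varepsilon$. Their main theorem asserts convergence for $0<\varepsilon<\varepsilon^*$, and they leave the exact bound $\varepsilon^*$ open. This bound decides whether the scheme can grow without retuning. The approach was developed further in [3], but our statements concern the controller of [1].

Related work falls into three groups. The first gives *sufficient gain conditions*. Gadjov and Pavel [4] use a consensus gain inversely proportional to the algebraic connectivity, in an algorithm that also feeds the disagreement into the decisions. Carnevale et al. analyze tracking-based equilibrium seeking by singular perturbations [5], and explicit time-scale bounds for discrete-time iterations appear in [6]. These results do not show that separation is necessary. The second group uses the *passivity of PI consensus* in distributed optimization [7], an idea that we borrow for Theorem 1. The third concerns *scale fragility*: Tegling, Bamieh and Sandberg [8] show that consensus of order three or more loses stability as the algebraic connectivity vanishes. In our setting the estimator and the reduced system are both stable on every network, and only their interconnection can fail.

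Under the parameter assumption of [1], we prove the following results. Here $\kappa$ is the spread of the weighted price sensitivities, defined in (2), and

$$\kappa^*\triangleq 11+8\sqrt2\approx 22.3 .$$

- If $\kappa\le\kappa^*$, then $\varepsilon^*=\infty$ (Theorem 1).
- For every $\kappa>\kappa^*$, the worst-case $\varepsilon^*$ has order exactly $n^{-4}$ over microgrids with price slope of order $1/n$ and local parameters in a sufficiently wide fixed range (Theorems 2 and 3).
- For every $\kappa>\kappa^*$, there is a sequence of such microgrids along which $\varepsilon^*\to0$ for every estimator in the linear class of Definition 3 (Theorem 4).

To our knowledge, neither a threshold nor a necessary bound was known for this scheme. Our proofs do not use the convergence theorem of [1].

Section II recalls the model, and Section III gives the sufficient conditions. Section IV constructs and analyzes the unstable microgrids. Section V contains two examples, and Section VI concludes.

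**Notations**: $\mathbb I$ is the identity, $e_i$ is a coordinate vector, and $\Pi=\mathbf 1\mathbf 1^\top/n$. We write $\|x\|_A^2=x^\top Ax$. For matrices, $\|\cdot\|$ and $\|\cdot\|_1$ are the operator and trace norms. For signals, $\|\cdot\|_T$ is the $L^2[0,T]$ norm. The subscripts $\min$ and $\max$ denote extrema over the DGUs.

## II. Model description

Consider a connected graph with $n\ge2$ DGUs, $m$ lines and incidence matrix $B\in\mathbb R^{n\times m}$. Its Laplacian $\mathbb L=BB^\top$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n$. The microgrid is

$$
\begin{aligned}
L\dot I&=-V-RI+u,\\
C\dot V&=I+BI_l-Z_L^{-1}V-I_L,\\
L_l\dot I_l&=-R_lI_l-B^\top V,
\end{aligned}\tag{1}
$$

where $L,R,C,Z_L,L_l,R_l$ are positive diagonal matrices. Let $x=\operatorname{col}\{I,V,I_l\}$, $Ex=I$ and $Nx=V+RI$. Each line is managed by one of its endpoints. DGU $i$ manages the set $\mathcal E_i$, and $x_i$ collects $I_i$, $V_i$ and the currents of these lines. The coupling constraints are

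$$Ax=\sum_iA_ix_i\triangleq\operatorname{col}\{I+BI_l-Z_L^{-1}V,\ R_lI_l+B^\top V\}=\operatorname{col}\{I_L,\mathbf 0\}\triangleq s_A .$$

Subject to these, to $u=Nx$, and to limits on $V$ and $I_l$, DGU $i$ minimizes

$$\tfrac12\alpha_{u_i}(u_i-u_i^r)^2+\tfrac12\|x_i-x_i^r\|^2_{A_{x_i}}-(l-p_r\mathbf 1^\top I)V_i^rI_i .$$

Here $\alpha_{u_i},p_r,V_i^r>0$, and $A_{x_i}$ is diagonal with positive entries $\alpha_{I_i},\alpha_{V_i},\alpha_{I_{l,k}}$. Weights $r_i>0$ select a normalized Nash equilibrium. We define

$$w_i\triangleq np_rr_iV_i^r,\qquad d_i\triangleq r_i\alpha_{I_i}+\frac{w_i}{n},\qquad \kappa\triangleq\frac{w_{\max}}{w_{\min}},\tag{2}$$

and call $\kappa$ the *spread*. Let $\bar w$ be the mean of the $w_i$. Let $W,D,P,A_u$ be diagonal with entries $w_i,d_i,r_i^{-2},\alpha_{u_i}$. Let $Q$ be diagonal with entries $d_i$, $r_i\alpha_{V_i}$, $r_i\alpha_{I_{l,k}}$ on the coordinates of $x_i$.

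For each row $k$ of $A$, let $F_kx\in\mathbb R^n$ list the contributions of the DGUs to that row, so that $\{F_kx\}_i=\{A_ix_i\}_k$. Let $b_k\in\mathbb R^n$ satisfy $\mathbf 1^\top b_k=\{s_A\}_k$. The controller of [1, Section IV] is

$$\varepsilon\dot v=-v-\mathbb Lv-\mathbb L\nu+\hat I,\qquad \varepsilon\dot\nu=\mathbb Lv,\tag{3a}$$

$$\dot{\hat x}\in-Q\hat x-E^\top Wv-\sum_kF_k^\top\mu_k-N^\top\gamma-\partial g(\hat x)+\bar c,\tag{3b}$$

$$P\dot\mu_k=F_k\hat x-b_k-\mathbb L\mu_k-\mathbb L\theta_k,\qquad\dot\theta_k=\mathbb L\mu_k,\tag{3c}$$

$$\dot u=-A_uu+\gamma-\eta I,\qquad\dot\gamma=-u+N\hat x .\tag{3d}$$

We have divided the estimator states of [1] by $n$, multiplied the multipliers of DGU $i$ by $r_i$, and renamed the interconnection gain $\eta\ge0$. The gradients in (3b) are computed from the stated costs and constraints, which corrects some misprints in [1].

The constant $\bar c$ collects the references. The limits enter through a convex piecewise linear penalty $g$ that depends only on $\hat V$ and $\hat I_l$. Hence $\partial g$ is monotone and bounded, and solutions exist for all $t\ge0$, are unique, and depend continuously on the initial state [9]. As in [1], we work on the invariant subspace $\mathbf 1^\top\nu=0$.

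In the notation (2), Assumption 3 of [1] reads as follows.

**Assumption 1** (**Parameter bound**) For all $i$,

$$2d_i>\bar w+(1-4/n)\,w_i.\tag{4}$$

**Definition 1** (**Separation threshold**) The closed loop is *convergent* if every solution is bounded and approaches the set of equilibria. We denote by $\varepsilon^*\in[0,\infty]$ the largest number such that it is convergent for all $0<\varepsilon<\varepsilon^*$.

With the other parameters bounded, (4) forces $p_r=O(1/n)$. We therefore compare networks of different sizes as follows.

**Definition 2** (**Bounded microgrid**) A controlled microgrid is *$K$-bounded* if $\eta\le K$, $|\mathcal E_i|\le K$, and the numbers $np_r$, $r_i$, $V_i^r$, all cost weights $\alpha$, and all resistances, inductances and capacitances lie in $[1/K,K]$.

## III. Problem analysis

In this section we derive the sufficient conditions, starting from an energy balance.

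**Proposition 1** Let Assumption 1 hold. Then

$$y^\top(D+W\Pi)y>\frac{n-2}{n}\,w_{\min}\|y\|^2\qquad\text{for } y\ne0,\tag{5}$$

and (1), (3) has an equilibrium. Measure all states from it, and let

$$2U=\|\hat x\|^2+\|u\|^2+\|\gamma\|^2+\sum_k\big(\|\mu_k\|_P^2+\|\theta_k\|^2\big)+\eta\big(\|I\|_L^2+\|V\|_C^2+\|I_l\|_{L_l}^2\big).$$

Then, almost everywhere,

$$\dot U\le-\|\hat x\|_Q^2-\|u\|_{A_u}^2-\sum_k\|\mu_k\|_{\mathbb L}^2-\hat I^\top Wv.\tag{6}$$

Moreover, if $U$ is bounded and $\hat x,u\in L^2$ along every solution, the closed loop is convergent.

**Proof** The left side of (5) equals

$$\frac1{2n}\sum_{i<j}(w_i+w_j)(y_i+y_j)^2+\frac12\sum_i\big(2d_i-\bar w-(1-4/n)w_i\big)y_i^2 .$$

Since $\sum_{i<j}(y_i+y_j)^2\ge(n-2)\|y\|^2$, (5) follows.

Along any direction of the nonempty affine set $\{Ax=s_A,\ u=Nx\}$ we have $u^\top I=\|I\|_R^2+\|V\|_{Z_L^{-1}}^2+\|I_l\|_{R_l}^2$. By (5), the map

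$$(u,x)\mapsto(A_uu+\eta I,\ Qx+E^\top W\Pi I+\partial g(x)-\bar c)$$

is therefore strongly monotone on this set. Its variational inequality has a solution, with multipliers $\bar\mu$ and $\gamma$ for the two constraints. Put $\hat x=x$, $v=\Pi I$ and $\mu_k=\bar\mu_k\mathbf 1$. The equations $\mathbb L\nu=I-v$ and $\mathbb L\theta_k=F_kx-b_k$ are solvable because their right sides sum to zero. This gives an equilibrium.

When $U$ is differentiated, all cross terms cancel except $\hat I^\top Wv$. Dropping the resistive losses and the monotone penalty term gives (6).

For the last claim, (1) and (3a) are exponentially stable linear systems driven by $u$ and $\hat I$. Thus $x,v,\nu$ are bounded and in $L^2$, and (6) gives $\mathbb L\mu_k\in L^2$. The whole solution is bounded, hence Lipschitz, so $x,\hat x,u,v,\nu,\mathbb L\mu_k$ tend to zero. Along a solution in the compact invariant limit set, $\gamma$, $\theta_k$ and $\dot\mu_k$ are then constant. Boundedness forces $\dot\mu_k=0$, so the limit set consists of equilibria. ∎

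**Theorem 1** (**Convergence without separation**) Let Assumption 1 hold. If $\kappa\le\kappa^*$, or if $n\le4$, then $\varepsilon^*=\infty$.

**Proof** Add $\frac12\tau\varepsilon(\|v\|^2+\|\nu\|^2)$ to $U$, with $\tau>0$. The terms of the derivative that involve $\hat I$ and $v$ are at most

$$-\sum_i\big(d_i\hat I_i^2+(w_i-\tau)\hat I_iv_i+\tau v_i^2\big).$$

By Proposition 1, it suffices to find $\tau$ such that

$$(w_i-\tau)^2<4\tau d_i\quad\text{for all } i.\tag{7}$$

Both (4) and (7) are invariant under a common scaling of $w,d,\tau$.

Let $n\ge4$ and $\kappa\le\kappa^*$. Scale so that $w_{\min}=1$, and put $p=1/n$. Since $\bar w\ge1+p(\kappa-1)$, it suffices that

$$\frac{(w-\tau)^2}{2\tau}\le1+p(\kappa-1)+(1-4p)w\quad\text{for all }w\in[1,\kappa].$$

The pairs $(\tau,p)$ with $\tau>0$ and this property form a convex set. It contains $((\kappa+1)/2,\,1/4)$, where the left side is at most $(\kappa-1)/4$. It also contains $(3+2\sqrt2,\,0)$, because for this $\tau$

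$$(w-\tau)^2-2\tau(1+w)=(w-1)(w-\kappa^*).$$

Hence it contains a pair for every $p\in[0,1/4]$.

For $n\le4$, scale so that $w_{\max}=1$ and take $\tau=1/2$. If $w_i\ge1/4$, then $(w_i-\frac12)^2\le w_i/4<d_i$ by (2). Otherwise (4) gives $2d_i>(1-(4-n)w_i)/n\ge1/4$. In both cases (7) holds. ∎

For a general spread, we use the transfer matrix of (3a) from $\hat I$ to $v$. It is $H(\varepsilon s)$, where

$$H(\sigma)=\big((1+\sigma)\mathbb I+\mathbb L+\mathbb L^2/\sigma\big)^{-1}.$$

For $\operatorname{Re}\sigma>0$, the Hermitian part of $H^{-1}$ is at least $\mathbb I$, so $\|H\|\le1$. The eigenvalues of the normal matrix $H-\Pi$ are $-\sigma/(1+\sigma)$ and $\sigma/(\sigma^2+(1+\lambda_i)\sigma+\lambda_i^2)$ for $i\ge2$. Moreover,

$$|\sigma^2+(1+\lambda)\sigma+\lambda^2|\ge\min\{1,\lambda^2\}\qquad(\lambda>0,\ \operatorname{Re}\sigma\ge0).\tag{8}$$

Indeed, put $\lambda'=\min\{1,\lambda\}$. At $\sigma=\mathrm j\omega$ the squared modulus is at least $(\lambda'^2-\omega^2)^2+4\lambda'^2\omega^2$ if $|\omega|\le\lambda'$, and at least $\omega^2$ otherwise. The maximum principle, applied to the reciprocal, extends the bound to the half-plane.

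**Theorem 2** (**Explicit bound**) Let Assumption 1 hold. Let $a$ be the minimum of $1$, $w_{\min}/3$ and the diagonal entries of $Q$ and $A_u$. Put

$$\rho=2r_{\max}^2+5r_{\max}^3/r_{\min}^2,\qquad b=\rho\max_i\|A_i\|+r_{\max}+R_{\max}(3+R_{\max}).$$

Then

$$\varepsilon^*\ge\varepsilon_0\triangleq\frac{a\min\{1,\lambda_2^2\}}{w_{\max}\sqrt{w_{\max}^2+2b}}.\tag{9}$$

**Proof** By Theorem 1 we may assume $n\ge5$. We first bound the gain of (3c). The pair $(\mathbb L\mu_k,\mathbb L\theta_k)$ obeys a linear system on $\mathbf 1^\perp\times\mathbf 1^\perp$ with input $F_k\hat x$ and output $\dot\mu_k$. LaSalle's principle, applied to $\|\mu_k\|_P^2+\|\theta_k\|^2$, shows that this system is exponentially stable. Its frequency response is $(P-\mathrm j\Lambda-\Lambda^2)^{-1}$, with $\Lambda=\mathbb L/\omega$ and $\omega>0$.

For a complex unit vector $\xi$, put $\phi=\|(P-\mathrm j\Lambda-\Lambda^2)\xi\|$. Then

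$$\xi^*\Lambda\xi\le\phi,\qquad\xi^*\Lambda^2\xi\ge r_{\max}^{-2}-\phi,\qquad\|\Lambda^2\xi\|\le r_{\min}^{-2}+\phi .$$

Hölder's inequality gives $(\xi^*\Lambda^2\xi)^3\le(\xi^*\Lambda\xi)^2\|\Lambda^2\xi\|^2$. Hence either $\phi\ge r_{\max}^{-2}/2$ or $\phi^2\ge r_{\min}^4/(18r_{\max}^6)$. The $L^2$ gain is thus at most $\rho$.

Now fix a solution and let $X^2=U(T)+\|\hat x\|_T^2+\|u\|_T^2$. In this proof, $O(\cdot)$ is uniform in $T$. Writing $v=\Pi\hat I+(v-\Pi\hat I)$ in (6), and using (5) and (8), we obtain

$$aX^2\le\frac{\varepsilon w_{\max}}{\min\{1,\lambda_2^2\}}\,X\,\|\dot{\hat I}\|_T+O(1+X).\tag{10}$$

The penalty does not act on $\hat I$, so $\dot{\hat I}=-D\hat I-Wv-y$ with $y_i=\{\mu_i\}_i+R_i\gamma_i$. We have $|\hat I^\top y|\le(r_{\max}+R_{\max})U$. Since $\sum_k\|F_k\hat x\|^2=\sum_i\|A_i\hat x_i\|^2$, we also have

$$\|\dot y\|_T\le\big(\rho\max_i\|A_i\|+R_{\max}(2+R_{\max})\big)X+O(1).$$

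Multiply the equation for $\hat I$ by $\dot{\hat I}^\top$, integrate, and integrate the last term by parts. This yields

$$\|\dot{\hat I}\|_T^2\le\tfrac12\|\dot{\hat I}\|_T^2+\tfrac12w_{\max}^2\|v\|_T^2+bX^2+O(1+X).$$

As $\|v\|_T\le X+O(1)$, we get $\|\dot{\hat I}\|_T\le\sqrt{w_{\max}^2+2b}\,X+O(1)$. Then (10) becomes $X^2\le(\varepsilon/\varepsilon_0)X^2+O(1+X)$. For $\varepsilon<\varepsilon_0$, $X$ is bounded in $T$, and Proposition 1 applies. ∎

## IV. Counterexample design and analysis

We now show that neither the constant in Theorem 1 nor the exponent of $\lambda_2$ in Theorem 2 can be improved. Before the estimator has mixed the whole network, each DGU sees only a regional average. Condition (4) involves the global mean $\bar w$, so it barely registers a small region with many large weights. We design such a region so that its total current *rises* when its estimate rises, with gain larger than one.

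We first reduce instability to an $n\times n$ determinant. For $\operatorname{Re}s>0$, define

$$
\begin{aligned}
Y&=\big(sL+R+(sC+Z_L^{-1}+B(sL_l+R_l)^{-1}B^\top)^{-1}\big)^{-1},\\
\Gamma&=\big(s\mathbb I+(s\mathbb I+A_u+\eta Y)^{-1}\big)^{-1},\qquad M=(sP+\mathbb L+\mathbb L^2/s)^{-1},\\
S&=s\mathbb I+Q+\sum_kF_k^\top MF_k+N^\top\Gamma N,\qquad G(s)=ES^{-1}E^\top .
\end{aligned}
$$

**Proposition 2** The matrix $G$ is analytic, it is real symmetric for $s>0$, and $\|G(s)\|\le1/(d_{\min}+\operatorname{Re}s)$. If

$$\det\big(\mathbb I+H(\varepsilon s)G(s)W\big)=0\tag{11}$$

for some $s$ with $\operatorname{Re}s>0$, then the nonsmooth closed loop has exponentially growing solutions.

**Proof** Matrices with positive definite Hermitian part are closed under sums and inverses. So all the inverses exist, and $\operatorname{Re}x^*Sx\ge(d_{\min}+\operatorname{Re}s)\|Ex\|^2$. This gives the first claims.

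Let $v\neq0$ lie in the kernel of the matrix in (11). Put $\hat x=-S^{-1}E^\top Wv$, so that $v=H\hat I$. Then set

$$\nu=\frac{\mathbb Lv}{\varepsilon s},\quad\mu_k=MF_k\hat x,\quad\theta_k=\frac{\mathbb L\mu_k}{s},\quad\gamma=\Gamma N\hat x,\quad u=(s\mathbb I+A_u+\eta Y)^{-1}\gamma .$$

Together with the response of (1) to $u$, for which $I=Yu$, this is an eigenvector of the linear part of the closed loop, with eigenvalue $s$.

The remaining terms of the dynamics, including $\partial g$, are bounded. The projection $\phi$ of the state on a left eigenvector therefore satisfies $|\dot\phi-s\phi|\le c_0$ for a constant $c_0$. Hence $|e^{-st}\phi(t)-\phi(0)|\le c_0/\operatorname{Re}s$, and $\phi$ grows exponentially when $|\phi(0)|$ is large. ∎

**The construction.** Fix $\kappa>\kappa^*$. Put $c=\sqrt{(\kappa+1)/2}>2+\sqrt2$ and $\vartheta=(c^2-c)/2>1$. Then

$$(\vartheta-1)(\kappa-\vartheta)-(\vartheta+c)^2=\tfrac12(c+1)^2(c^2-4c+2)>0 .$$

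The infimum of $(n_L+n_H)(\vartheta^2/n_L+c^2/n_H)$ over positive integers is $(\vartheta+c)^2$. We can thus fix $n_L$, $n_H$ and a small $\beta>0$ such that, with $d_L=1+\beta\kappa/2$ and $d_H=c^2+\beta\kappa/2$,

$$q\triangleq\frac{(\vartheta-1)(\kappa-\vartheta)}{(n_L+n_H)(d_L\vartheta^2/n_L+d_H/n_H)}>1,\qquad q\beta\le\frac14.\tag{12}$$

From now on, the constants in $O(\cdot)$ depend only on these fixed numbers.

A *cell* is a path of $\ell=2(n_L+n_H)$ nodes of degree two, together with its $\ell-1$ internal lines. It consists of three consecutive blocks: $n_H$ *heavy* nodes, $2n_L$ *light* nodes, and $n_H$ heavy nodes. Consider a graph of maximum degree at most four, with disjoint cells covering at most $\beta n$ nodes. Orient each chain of degree-two nodes, and let each cell node manage the line that follows it. Assign the other lines arbitrarily.

For $0<\delta\le1/d_L$, choose the parameters as follows.

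- Set $np_r=V_i^r=R_i=1$, and set all inductances and capacitances to $1$.
- Set $Z_{L,i}=n_L/(\vartheta-1)$, $\alpha_{u_i}=\delta$, and take any $\eta\in[0,\delta]$.
- Set $r_i=\kappa$ at heavy nodes and $r_i=1$ elsewhere, so that $w_i=r_i$.
- Lines inside a block have resistance $\delta$. All other lines have resistance $1$.
- The entries of $Q$ are $d_H$ and $d_L$ for the generated currents of heavy and light nodes. They are $\delta$ for light voltages and for lines inside cells. They are $1/\delta$ for all other coordinates, which we call *pinned*.

Thus the pinned coordinates are the heavy voltages and everything outside the cells. Since $\bar w\le1+\beta\kappa$, we have $2d_i\ge\bar w+w_i$, so Assumption 1 holds. Also $\alpha_{I_i}=d_i/r_i-1/n\ge1/4$. For fixed $\delta$, these microgrids are $K$-bounded with $K$ independent of $n$.

We compare each cell with an *ideal cell*, which is isolated, has zero resistance inside its blocks, and has zero heavy voltages. Let $\mathcal X$ be the space of vectors that vanish outside the cells and satisfy the homogeneous Kirchhoff equations of each ideal cell.

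In an ideal cell, the light nodes share a voltage $V_0$. Each heavy block generates the total current $-V_0$, and the light block generates $2\vartheta V_0$. The generated currents are otherwise free, and they determine all other coordinates.

Let $D_0$ be $D$ with its entries outside the cells replaced by $1$. Define the symmetric matrix $G_0$ by

$$\phi^\top G_0\phi=\max_{I\in E\mathcal X}\big(2\phi^\top I-\|I\|_{D_0}^2\big).\tag{13}$$

The maximizer is $G_0\phi$. The matrix $G_0$ has one block per cell, vanishes elsewhere, and has norm at most $1$.

Let $\mathbf 1_c$ be the indicator of a cell. For $\phi=W\mathbf 1_c$, averaging within blocks shows that the maximizer is a multiple of the vector $\xi$ equal to $-1/n_H$ on the heavy nodes and $\vartheta/n_L$ on the light nodes of that cell. Hence

$$\mathbf 1_c^\top G_0W\mathbf 1_c=\frac{(\xi^\top\mathbf 1_c)(\xi^\top W\mathbf 1_c)}{\|\xi\|_{D_0}^2}=-q\ell.\tag{14}$$

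This is the positive feedback that we seek. The next proposition shows that the distributed multipliers reproduce it, uniformly in the size of the network.

**Proposition 3** Let $0<s\le1$. Suppose that every cell node is at distance more than $5/\sqrt s$ from all nodes whose degree is not two. On a ring this always holds. Then

$$\|G(s)-G_0\|=O\big((\delta+\sqrt s)^{1/2}\big).$$

**Proof** *Step 1: the multipliers.* Label two adjacent nodes $0$ and $1$, with $0$ in a cell. We claim that, for every $f$ supported on them,

$$(\mathbf 1^\top f)^2\le O(\sqrt s)\,\|f\|_M^2,\qquad\|e_0-e_1\|_M^2=O(\sqrt s).\tag{15}$$

Suppose first that the graph is not a ring with $n<10/\sqrt s$. Continue the labels along the chain in both directions. Fix a smooth function $\varphi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\psi_k=\varphi(k\sqrt s)$, extended by zero. Then $\|\psi\|^2=O(s^{-1/2})$ and $\|\mathbb L\psi\|^2=O(s^{3/2})$, so $\psi^\top M^{-1}\psi=O(\sqrt s)$. Since $\mathbf 1^\top f=\psi^\top f$, the first bound follows from the Cauchy–Schwarz inequality.

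Next, $\mathbb LM\mathbb L\preceq s\mathbb I$ and $M\preceq(\kappa^2/s)\mathbb I$. For every $y$, therefore,

$$\|e_0-e_1\|_M\le\sqrt s\,\|y\|+\frac{\kappa}{\sqrt s}\,\|\mathbb Ly-(e_0-e_1)\| .$$

Take for $y$ the restriction of $\psi$ to $k\le0$. Then $\mathbb Ly-(e_0-e_1)$ is the restriction of $\mathbb L\psi$ to $k\le0$, which gives the second bound.

On a ring with $n<10/\sqrt s$, use instead $\psi=\mathbf 1$ and the zero-mean solution of $\mathbb Ly=e_0-e_1$, whose entries lie in $[-1,1]$. This proves (15).

*Step 2: ideal vectors have nearly their ideal cost.* Take $x^0\in\mathcal X$. In each block, keep the line currents and one voltage; in a heavy block, keep the voltage at the end of the cell. Recompute the other voltages from Ohm's law with resistance $\delta$. Then recompute the currents of the two unit lines of the cell, and the generated currents.

The result $x$ satisfies $Ax=0$ and $\|x-x^0\|\le O(\delta)\|Ex^0\|$. It vanishes outside the cells and at their end voltages. Each nonzero $F_kx$ has zero sum and is supported on two adjacent cell nodes. The pinned coordinates contribute $\delta^{-1}O(\delta^2)\|Ex^0\|^2$ to $\|x\|_S^2$. Using (15) and $\Gamma\preceq(s+2\delta)\mathbb I$, we obtain

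$$\|x\|_S^2\le\|Ex^0\|_{D_0}^2+O(\delta+\sqrt s)\,\|Ex^0\|^2.\tag{16}$$

*Step 3: vectors of bounded cost are nearly ideal.* The space $\mathcal X$ is defined by setting the pinned coordinates to zero and imposing disjoint copies of one fixed linear system. Hence $\operatorname{dist}(x,\mathcal X)^2$ is at most a constant times the sum of the squared residuals of these equations.

An ideal Kirchhoff residual differs from the corresponding entry of $Ax$ only by a pinned coordinate or a term $\delta I_{l,k}$. The squares of the pinned coordinates and of these terms sum to at most $\delta\|x\|_Q^2$. For each row $k$ belonging to a cell, (15) bounds $\{Ax\}_k^2$ by $O(\sqrt s)\|F_kx\|_M^2$. Thus, for all $x$,

$$\operatorname{dist}(x,\mathcal X)^2\le O(\delta+\sqrt s)\,\|x\|_S^2.\tag{17}$$

Finally, let $\|\phi\|=1$ and compare (13) with

$$\phi^\top G(s)\phi=\max_x\big(2\phi^\top Ex-\|x\|_S^2\big).$$

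By (16), this is at least $\phi^\top G_0\phi-O(\delta+\sqrt s)$. Its maximizer satisfies $\|Ex\|_{D_0}^2\le\|x\|_S^2=\phi^\top G(s)\phi\le1$. By (17), the maximum is therefore at most $\phi^\top G_0\phi+O((\delta+\sqrt s)^{1/2})$. ∎

We can now prove the main result.

**Theorem 3** (**Divergence on rings**) For every $\kappa>\kappa^*$ there is a constant $K$ with the following property. For each $n\ge K$, there is a $K$-bounded ring of $n$ DGUs with spread $\kappa$ that satisfies Assumption 1 and has exponentially growing solutions for every $\varepsilon\ge Kn^{-4}$.

**Proof** Place $\lfloor\beta n/\ell\rfloor$ consecutive cells on the ring, and let $\chi$ be the diagonal indicator matrix of their nodes. Put $\varsigma=1/(\varepsilon n^4)$ and $H_z=H(z/n^4)$. With $s=\varsigma z$, the determinant in (11) is

$$\Phi(z)=\det\big(\mathbb I+H_zG(\varsigma z)W\big),\qquad\operatorname{Re}z>0 .$$

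The nonzero eigenvalues of $\mathbb L$ are $4\sin^2(\pi k/n)\in[16k^2/n^2,\,4]$ for $1\le k\le n/2$, each with multiplicity at most two. So $\sum_{i\ge2}\lambda_i^{-2}\le n^4/100$ and $\sum_{i\ge2}\lambda_i^{-1}\le n^2$. From the eigenvalues of $H-\Pi$ and (8), we get

$$\|H_z-\Pi\|_1\le|z|,\qquad\text{and}\qquad\operatorname{tr}(\mathbb LH_z)\le z/n^2\ \text{ for real } z>0.\tag{18}$$

We use the standard inequalities [10, Chapter 3]

$$|\det(\mathbb I+X)|\le e^{\|X\|_1},\qquad|\det(\mathbb I+X)-\det(\mathbb I+X')|\le\|X-X'\|_1\,e^{1+\|X\|_1+\|X'\|_1}.\tag{19}$$

In particular, $|\Phi(z)|\le e^{\kappa(1+|z|)}$, whatever $n$, $\delta$ and $\varsigma$ are.

*Step 1: a symmetric model has a zero.* For real $z>0$, let $\Phi_0(z)=\det(\mathbb I-q\chi H_z\chi)$. At $z_0=1/(4q)$, the positive semidefinite matrix $q\chi H_z\chi$ has trace at most $q(\beta+z_0)\le1/2$. So its largest eigenvalue is at most $1/2$, and $\Phi_0(z_0)\ge1/2$.

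For large $n$, the cells fill an arc of at least $\beta n/2$ nodes. Sampling a smooth bump on this arc gives a unit vector $\psi=\chi\psi$ with $\|\mathbb L\psi\|=O(n^{-2})$. Then

$$\frac1{\psi^\top H_z\psi}\le\psi^\top H_z^{-1}\psi\le1+\frac z{n^4}+O(n^{-2})+O(1/z).$$

Since $q>1$, there is a fixed $z_1>z_0$ at which this is less than $q$ for all large $n$. The largest eigenvalue of $q\chi H_z\chi$ thus crosses $1$, and $\Phi_0$ has a zero in $[z_0,z_1]$.

*Step 2: comparison.* Let $\Pi_c$ be the orthogonal projection onto the span of the cell indicators, and let $\Delta=G_0W+q\chi$. We have $\Delta=\chi\Delta\chi$, and (14) gives $\Pi_c\Delta\Pi_c=0$. Hence

$$\Delta=(\chi-\Pi_c)\Delta+\Pi_c\Delta(\chi-\Pi_c).$$

The Poincaré inequality on a path gives $\chi-\Pi_c\preceq\ell^2\mathbb L$. For $z\in[z_0,z_1]$, the Cauchy–Schwarz inequality for the trace norm and (18) now yield

$$\|H_z^{1/2}\Delta H_z^{1/2}\|_1\le2\ell\,\|\Delta\|\sqrt{\operatorname{tr}H_z\cdot\operatorname{tr}(\mathbb LH_z)}=O(1/n).$$

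Write $\Phi=\det(\mathbb I+H_z^{1/2}GWH_z^{1/2})$ and $\Phi_0=\det(\mathbb I-qH_z^{1/2}\chi H_z^{1/2})$. Replacing $G$ by $G_0$ changes the first matrix by at most $\kappa\|G-G_0\|\operatorname{tr}H_z$ in trace norm. By Proposition 3 and (19),

$$\sup_{z\in[z_0,z_1]}|\Phi(z)-\Phi_0(z)|\to0\qquad\text{as }(\delta,\varsigma,1/n)\to0 .$$

*Step 3: the zero persists.* Suppose that $\Phi$ has no zero in $\operatorname{Re}z>0$ along some sequence with $(\delta,\varsigma,1/n)\to0$. By Montel's theorem, a subsequence converges locally uniformly to an analytic function. By Steps 1 and 2, the limit is at least $1/2$ at $z_0$ and vanishes somewhere in $[z_0,z_1]$. This contradicts Hurwitz's theorem, by which a locally uniform limit of zero-free functions is zero-free or identically zero.

Hence there is $\delta_0\in(0,1/d_L]$ such that $\Phi$ has a zero whenever $\delta,\varsigma,1/n\le\delta_0$. Fix any $\delta\le\delta_0$. The condition $\varsigma\le\delta_0$ means $\varepsilon\ge n^{-4}/\delta_0$, and Proposition 2 completes the proof. ∎

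**Corollary 1** (**Exact worst-case order**) Consider the infimum of $\varepsilon^*$ over all $K$-bounded microgrids with $n$ DGUs that satisfy Assumption 1 and have spread at most $\kappa$. It is $\infty$ if $\kappa\le\kappa^*$. If $\kappa>\kappa^*$ and $K$ is a sufficiently large constant, it is $\Theta(n^{-4})$ as $n\to\infty$.

**Proof** Every connected graph has $\lambda_2\ge2(1-\cos(\pi/n))\ge4/n^2$ [11]. The remaining factor in (9) is bounded below in terms of $K$. Now combine Theorems 1–3. ∎

**Remark 1** The references other than $V^r$, the current loads, the limits, the penalty parameters and $l$ are arbitrary in Theorem 3. They can therefore be chosen to meet the other two assumptions of [1], namely feasibility and a positive price. If the limits are inactive at an equilibrium, that equilibrium is also Lyapunov unstable.

**Remark 2** For $\delta<4/\kappa^2$, the unstable mode appears in the physical currents. Otherwise $u=\gamma=0$ in the eigenvector, so $\hat I=-\hat V$. Let $\hat I_H$ be the heavy part of $\hat I$. The real part of $\hat x^*S\hat x=-\hat I^*WH\hat I$ then gives $\|\hat I\|^2+\delta^{-1}\|\hat I_H\|^2\le\kappa\|\hat I_H\|\|\hat I\|$. This forces $\hat I=0$ and $v=0$, a contradiction.

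One might try to raise the threshold $\kappa^*$ by changing the estimator. We rule this out for the following class.

**Definition 3** (**Admissible estimator**) Replace (3a) by

$$\varepsilon\dot\zeta=\mathsf A(\mathbb L)\zeta+\mathsf B(\mathbb L)\hat I,\qquad v=\mathsf C(\mathbb L)\zeta+\mathsf D(\mathbb L)\hat I,$$

where $\mathsf A(\lambda),\dots,\mathsf D(\lambda)$ are real polynomial matrices that do not depend on the network. Let $h(\lambda,\sigma)=\mathsf C(\sigma\mathbb I-\mathsf A)^{-1}\mathsf B+\mathsf D$ be the scalar transfer function. The estimator is *admissible* if:

- $\mathsf A(\lambda)$ has no eigenvalue with positive real part for $\lambda\in[0,8]$;
- as $\sigma\downarrow0$, $h(0,\sigma)\to1$, and $h(\lambda,\sigma)\to0$ uniformly on compact subsets of $(0,8]$.

The second condition expresses that constant inputs are averaged exactly. The class contains (3a), the first-order tracker $h=\sigma/(\sigma+\lambda)$, and estimators of arbitrarily high order.

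**Theorem 4** (**No admissible estimator raises the threshold**) For every $\kappa>\kappa^*$ there are $K$ and a sequence of $K$-bounded microgrids, of maximum degree four and spread $\kappa$, that satisfy Assumption 1 and have the following property. For every admissible estimator and every sufficiently small $\varepsilon>0$, all but finitely many of them have exponentially growing solutions. In particular, $\varepsilon^*\to0$ along the sequence.

**Proof** For all large even $\bar n$, there are cubic graphs on $\bar n$ nodes whose algebraic connectivity is bounded below by a positive constant [12]. Form a first region by attaching to each node of such a graph a path made of $k_1$ plain nodes, $k_2$ cells and $k_1$ more plain nodes. The second region is another such cubic graph, with $\lceil1/\beta\rceil$ times as many nodes as the first region. Join the end of one path to the second region by a single line.

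Let $\Pi_2$ be the orthogonal projection onto the span of the two region indicators. Let $p$ be the fraction of the first region covered by cells. By (14), the matrix $T_0=\mathbb I+\Pi_2G_0W$ is block triangular in an orthonormal basis, with diagonal blocks $\operatorname{diag}\{1-qp,1\}$ and $\mathbb I$. Its off-diagonal block has norm at most $\kappa$. Thus, whenever $qp\ge(1+q)/2$, we have $\det T_0<0$ and $\|T_0^{-1}\|\le c_1$, where $c_1$ depends only on $q$ and $\kappa$.

Fix $\delta$ and $s_0\in(0,1]$ so that the bound in Proposition 3 is at most $1/(3\kappa c_1)$. Then fix $k_1>5/\sqrt{s_0}$, and then $k_2$ so large that $qp\ge(1+q)/2$. These choices do not involve the estimator. Let $\bar n\to\infty$.

The attached paths have fixed length, so the algebraic connectivity of each region stays above some $c_2>0$. Adding a line does not decrease Laplacian eigenvalues, so $\lambda_3\ge c_2$. Also $\operatorname{tr}(\mathbb L\Pi_2)\to0$, because only one line joins the regions. It follows that $\lambda_2\to0$, and that the spectral projection for $\lambda_1,\lambda_2$ differs from $\Pi_2$ by $o(1)$ in norm. Since $\lambda_n\le8$, for each $\sigma>0$ we have

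$$\limsup_{\bar n\to\infty}\|h(\mathbb L,\sigma)-\Pi_2\|\le|h(0,\sigma)-1|+\sup_{c_2\le\lambda\le8}|h(\lambda,\sigma)| .$$

At $\sigma=\varepsilon s_0$, the right side is less than $1/(3\kappa c_1)$ for all small $\varepsilon$. For such $\varepsilon$ and all large $\bar n$, the matrix $\mathbb I+h(\mathbb L,\varepsilon s_0)G(s_0)W$ is within $2/(3c_1)$ of $T_0$. The segment between the two contains no singular matrix, so both determinants are negative.

As $s\to+\infty$, $G(s)\to0$ and $h(\mathbb L,\varepsilon s)$ stays bounded, so $\det(\mathbb I+h(\mathbb L,\varepsilon s)G(s)W)\to1$. The determinant therefore vanishes at some real $s>s_0$. The proof of Proposition 2 applies, with the estimator state $\zeta=(\varepsilon s\mathbb I-\mathsf A(\mathbb L))^{-1}\mathsf B(\mathbb L)\hat I$. ∎

## V. Examples

The test system of [1] is a ring of four DGUs with $\kappa\approx1.05$. We read its price data as $p_r=0.01$ and $l=5$, since the printed order would make the price negative. Assumption 1 then holds, and Theorem 1 gives convergence for every $\varepsilon>0$. The small value $\varepsilon=0.01$ used there is not needed for convergence.

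For a concrete cell above the threshold, take $\kappa=31$, so that $c=4$ and $\vartheta=6$. With $n_L=n_H=1$ and $\beta=1/155$, a cell is a chain of four DGUs with weights $31,1,1,31$. We have $d_L=1.1$, $d_H=16.1$ and $q=125/111.4\approx1.12$. By Theorem 3, an arc of such cells covering less than one percent of a large ring forces $\varepsilon^*=O(n^{-4})$ for a small fixed $\delta$.

## VI. Conclusion

We have settled, in the worst case and up to constant factors, the question on $\varepsilon^*$ raised in [1]. Under the parameter assumption of that paper, no time-scale separation is needed up to the spread $11+8\sqrt2$. Beyond it, bounded microgrids can require $\varepsilon$ of order $n^{-4}$, and no admissible estimator makes $\varepsilon^*$ independent of the network size. The constant in Theorem 3 comes from a compactness argument, and its behavior as $\kappa\downarrow\kappa^*$ remains open. The lower bounds keep the decision dynamics (3b)–(3d), so they do not exclude scalable controllers that change those dynamics.
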